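# Discounting and Patience in Optimal Stopping Problems with Many Tasks

Claude

*Autonomous unpublished manuscript*

**Key words:** comparative statics, discounting, multi-armed bandits, optimal control, optimal stopping, patience, precedence constraints

**JEL classification:** C61, D81, D83, D90, G31

## Abstract

Quah and Strulovici showed that patience delays stopping when stopping is the only decision, and that this can fail under control. We extend their theorem to an agent who also allocates time among finitely many tasks linked by precedence constraints. Tasks generate independent signals, and the cash flow of a task may depend in any way on its own signal history and on those of its predecessors. Suppose that every task that generates information is a *gateway*, meaning that each prerequisite of its successors is comparable with it in the precedence order. Then, under exponential discounting or a more general patience order, the more patient agent can optimally stop later and, whenever he stops, have done at least as much of every task. With distinct exponential rates and almost everywhere nonzero cash flows, all optimal strategies are ordered in this way. The gateway condition is necessary, network by network. Among smooth discount functions that decrease to zero and have strictly ranked rates, our patience order is necessary for the task-by-task comparison. If pauses are allowed, that comparison extends to parallel work and to hyperbolic discounting.

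## 1 Introduction

A firm running a research program must decide when to shut it down, and until then it must decide what to work on. Some activities pay at once, some only open the way to others, and some reveal whether later ones are worth doing. Will the program last longer if the interest rate falls? Will the firm still carry out everything that it would have carried out before? A lower rate changes the order of work, and with it what the firm knows at each date, so neither answer is obvious.

For a single activity, the answer is given by Quah and Strulovici (2009b, Theorem 1). If $\alpha$ and $\beta$ are discount functions with $\beta/\alpha$ increasing, and $\tau$ and $\tau'$ are optimal stopping times for them, then $\tau\vee\tau'$ is optimal for $\beta$, whatever the cash flow process. The deterministic case is in Quah and Strulovici (2009a), and Quah and Strulovici (2013) add stochastic discount rates and time inconsistency. Under control, these authors rank values and continuation regions, but show by example that patience can hasten stopping. In the 2009b paper, they recover the ranking of stopping times when the state is a one-dimensional diffusion, the payoff is increasing in the state, and the drift is increasing in the control.

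We show that the stopping theorem survives in a class of control problems with a state of any dimension and with no Markov or monotonicity assumption on cash flows. The agent divides his time among tasks with independent signals, subject to precedence constraints. We require each informative task to be a *gateway*: every prerequisite of one of its successors must be comparable with it. This holds for independent projects, for trees of projects, and for all deterministic networks. Under a patience order that includes exponential discounting, the more patient agent loses nothing if, when he is about to stop, he goes on to do all the remaining work that the less patient agent does (Theorem 1). With one task, this gives the theorem of Quah and Strulovici. With strictly ranked patience and almost everywhere nonzero flows, there is no such work left (Corollary 1).

We also find the limits of the result. If any informative task is not a gateway, then for any two positive discount rates there are cash flows for which the more patient agent stops earlier (Theorem 2). For smooth discount functions of time that decrease to zero and have strictly ranked rates, the task-by-task comparison holds in all problems exactly when the less patient agent's rate is increasing and the other agent's rate never exceeds its initial level (Theorem 3). If the agent may pause, the original ratio order suffices for that comparison whenever one discount function is log-convex, even when several tasks can be run at once (Theorem 4).

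Some special cases are within reach of existing theory. For independent projects or trees, worked on one at a time in discrete time under exponential discounting, the comparison can be obtained from index policies (Gittins, 1979; Whittle, 1980; Kelly, 1981; Weiss, 1988; Keller and Oldale, 2003). We claim no novelty there. For deterministic networks, our step of deleting a final set of tasks is related to the decomposition of Sidney (1975) and its discounted version by Glazebrook and Gittins (1981). Our proof uses no index and no value function. The main obstacle is that the less patient agent cannot imitate the other agent's decision to stop, since that decision rests on signals he has not seen. We let him consult many simulated copies of the other agent instead.

We give three applications: (1) an internal rate of return for each task of a deterministic project, (2) experimentation with several simultaneous projects, and (3) the final shape of an open-pit mine.

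## 2 Optimal Stopping Combined with Task Allocation

Throughout, monotonicity is meant in the weak sense. Strategies are evaluated at time zero, so the agent can commit.

There are $n$ tasks, with a strict partial order $\prec$. The relation $i\prec j$ means that $i$ must be finished before $j$ starts. Task $j$ has length $\ell_j\in(0,\infty]$, which is finite if $j$ has a successor. A state lists the work done on each task, and the state space is
$$\mathcal X=\{x\in\mathbb R_+^n:\ x_j\le \ell_j \text{ for all } j,\ \text{ and } x_i=\ell_i \text{ whenever } i\prec j \text{ and } x_j>0\}.$$
This set is closed under the coordinatewise operations $\vee$ and $\wedge$. We write $|x|=\sum_j x_j$.

Each task has a *signal* $\omega_j$, a càdlàg path on $[0,\ell_j]\cap\mathbb R_+$ with values in a Polish space and a fixed initial value. The signals are independent and have otherwise arbitrary laws. We work on the product of their path spaces. Some tasks are designated *informative*, and for the others the path space consists of one constant path. Two realizations *agree up to $x$* if their $j$th signals coincide on $[0,x_j]$ for every $j$.

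A Borel function of $(s,\omega)$ is *local to $j$* if it depends on $\omega$ only through $\omega_j$ on $[0,s]$ and the signals of the predecessors of $j$. After $s$ units of work, task $j$ pays a flow $u_j(s,\omega)$, of either sign, which is local to $j$.

A *plan* is a Borel map $Z(t,\omega)\in\mathcal X$, continuous and increasing in $t\geq 0$, with $Z(0)=0$, that is nonanticipating:
$$\omega' \text{ agrees with } \omega \text{ up to } Z(t,\omega)\quad\Longrightarrow\quad Z(\cdot,\omega')=Z(\cdot,\omega)\text{ on }[0,t]. \tag{1}$$
A plan may also use an independent random device, in which case (1) must hold for each value of the device. A *strategy* is a plan $X$ without a device such that $|X(t)|=t\wedge\tau$. Its stopping time is $\tau\le\infty$ and its *final state* is $X(\infty)$. This is a pathwise version of the multiparameter formulation of Mandelbaum (1987).

A *discount function* is a positive Borel function $\alpha(x,\omega)$ that depends only on the signals up to $x$, is continuous along decreasing sequences of states, and equals one at $x=0$. Functions of elapsed time $|x|$ are a special case. Let
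$$dR^Z=\sum_j u_j(Z_j)\,dZ_j,\qquad |dR^Z|=\sum_j |u_j(Z_j)|\,dZ_j .$$
The agent maximizes
$$U_\alpha(X)=E\int_0^\infty \alpha(X(t))\,dR^X(t)$$
over strategies, and $W(\alpha)$ denotes the supremum. No plan earns more than $W(\alpha)$. Indeed, one can fix the device and reparametrize the path by $|Z|$, which preserves (1) and the payoff.

**Definition.** A task $k$ is a *gateway* if $k\prec m$ and $j\prec m$ imply that $j\preceq k$ or $k\prec j$.

**Definition.** The discount function $\beta$ is *uniformly more patient* than $\alpha$ if
$$\alpha(x)=a(|x|)\,\gamma(x),\qquad \gamma(x)=\prod_j\gamma_j(x_j),\qquad \beta/\gamma \text{ is increasing on }\mathcal X .$$
Here $a$ is deterministic, positive, continuous, decreasing and log-concave. Each $\gamma_j$ is positive, right-continuous, decreasing and local to $j$. Also $a(0)=\gamma_j(0)=1$.

Exponential discounting at rates $r\ge r'\ge0$ qualifies, with $a=1$ and $\gamma_j(s)=e^{-rs}$. So do nonnegative random rates that are local to the task in progress and lower for $\beta$ than for $\alpha$. The definition implies $\alpha\le\gamma\le\beta$. We assume throughout that
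$$\sup_X E\int_0^\infty\beta(X)\,|dR^X|<\infty . \tag{2}$$

**Theorem 1.** *Suppose that every informative task is a gateway and that $\beta$ is uniformly more patient than $\alpha$. Let $X$ and $Y$ be optimal strategies for $\alpha$ and $\beta$, with stopping times $\tau$ and $\tau'$. Then the plan*
$$t\mapsto Y(t)\vee X\big((t-\tau')^+\big), \tag{3}$$
*run at unit speed, is an optimal strategy for $\beta$. It stops no earlier than $\tau\vee\tau'$, and on $\{\tau'<\infty\}$ its final state is $X(\infty)\vee Y(\infty)$.*

With one task, the patience condition costs nothing beyond monotonicity of $\beta/\alpha$. Replace $(\alpha,\beta,u)$ by $(\alpha/\beta,1,\beta u)$, which changes neither objective, and take $a=1$ and $\gamma_1=\alpha/\beta$. Theorem 1 then says that $\tau\vee\tau'$ is optimal for $\beta$.

### 2.1 Weights, Blocks and Cuts

The proof uses four lemmas. The first is the classical reading of a discount factor as a survival probability. It plays the role of Lemma 3 in Quah and Strulovici (2009b).

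A *continuation* of $Y$ is defined like a plan, but only on $\{\tau'<\infty\}$ and with $Z(0)=Y(\infty)$. Integrals along it are set to zero on $\{\tau'=\infty\}$. By (1), the signals up to $Y(\infty)$ determine the whole path of $Y$, so $Y$ followed by a continuation is a plan. A *weight* along $Z$ is a nonnegative, decreasing, right-continuous process $w$ such that the premise of (1) also implies $w(\cdot,\omega')=w(\cdot,\omega)$ on $[0,t]$.

**Lemma 1.** *(i) If $w\le1$ is a weight along a plan $Z$, then $E\int w\,\alpha(Z)\,dR^Z\le W(\alpha)$.*

*(ii) If $Y$ is optimal for $\beta$ and $w$ is a weight along a continuation $Z$ of $Y$, with $E\int w\,\beta(Z)\,|dR^Z|<\infty$, then $E\int w\,\beta(Z)\,dR^Z\le0$.*

*Proof.* Let $\theta_c=\inf\{t:w(t)\le c\}$. Then $Z(\cdot\wedge\theta_c)$ satisfies (1), and
$$w(t)=\int_0^\infty 1_{t<\theta_c}\,dc. \tag{4}$$
In (i), the plan stopped at $\theta_c$ earns at most $W(\alpha)$, and it earns zero if $c\ge1$. In (ii), each stopped continuation earns at most zero, because $Y$ is optimal. Integrate over $c$. ■

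A *block* is a nonempty set $C$ of tasks that contains the successors of its members and is connected by the comparability relation. At any state, the connected components of the set of unfinished tasks are blocks.

Given a block $C$, let $B$ be the set of informative tasks outside $C$ that precede some task in $C$. Let $O$ be the set of tasks outside $B\cup C$. For $j\in C$, the functions $u_j$ and $\gamma_j$ depend only on $(\omega_B,\omega_C)$. For $j\notin C$, they do not depend on $\omega_C$.

**Lemma 2.** *Every task in $B$ precedes every task in $C$. Moreover, either no minimal task of $C$ is informative (type I), or $C$ has a single minimal task $k$, which is informative (type II).*

*Proof.* Let $k$ be informative and either outside $C$ or minimal in $C$. Put $C_k=\{j\in C:j\succeq k\}$. Suppose that $m\in C_k$ and that $j\in C$ is comparable with $m$. If $j\succeq m$, then $j\in C_k$. If $j\prec m$, then $m\ne k$, and the gateway property makes $j$ comparable with $k$. No member of $C$ precedes $k$, so again $j\in C_k$. Since $C$ is connected, $C_k$ is empty or equal to $C$. Both claims follow. ■

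A *cut* of $C$ is a Borel function $z$ of $\omega_C$ and of variables independent of $\omega_C$, with the following two properties.

- Either all its coordinates $z_j$, $j\in C$, are infinite, which we write as $z=\infty$, or $0\le z_j<\ell_j$ for the minimal tasks of $C$ and $z_j=0$ for the others.
- A finite value of $z$ is unchanged when $\omega_C$ is replaced by signals that agree with it up to $z$.

In a block of type I, all realizations of $\omega_C$ agree up to any finite cut, so a cut does not depend on $\omega_C$. In a block of type II, a cut is a stopping time $z_k$ of the signal $\omega_k$, given the other variables. In both cases, the minimum of two cuts is a cut.

For a cut $z$, let
$$\phi(z)=\sum_{j\in C}\int_0^\infty\alpha(X)\,u_j(X_j)\,1_{X_j>z_j}\,dX_j$$
be what the less patient agent earns from his work beyond $z$. Its absolute value is bounded by the integrable variable $V=\int\alpha(X)\,|dR^X|$.

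**Lemma 3.** *If the cut $z$ depends only on $(\omega_B,\omega_C)$ and on a device independent of $\omega$, then $E\phi(z)\ge0$.*

*Proof.* Let $X^z$ be obtained from $X$ by replacing $X_j$ with $X_j\wedge z_j$ for $j\in C$. It takes values in $\mathcal X$, because $C$ contains its successors. Set
$$w=\frac{\alpha(X)}{\alpha(X^z)}=\frac{a(|X|)}{a(|X^z|)}\prod_{j\in C}\frac{\gamma_j(X_j)}{\gamma_j(X_j\wedge z_j)} .$$
The product is decreasing in $t$. So is the first factor, since $p=|X^z|$ and $q=|X|-|X^z|$ both increase in $t$, while $a(p+q)/a(p)$ decreases in $q$ and, by log-concavity, in $p$. Also $w(0)=1$ and
$$U_\alpha(X)-E\phi(z)=E\int w\,\alpha(X^z)\,dR^{X^z}. \tag{5}$$

The pair $(X^z,w)$ may use signals beyond the cut, so we simulate them. If $z=\infty$, let $\tilde\omega_C=\omega_C$. Otherwise, use a new device to draw $\tilde\omega_C$ from the conditional law of $\omega_C$ given the following data: $\omega_B$, the old device, $z$, and $\omega_C$ stopped at $z$. On the null event where the draw does not agree with $\omega_C$ up to $z$, use the stopped path instead.

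Let $\tilde\omega=(\omega_B,\tilde\omega_C,\omega_O)$. Jointly with the old device, $\tilde\omega$ has the same law as $\omega$, and it yields the same value of $z$. Put $Z=X^z(\cdot,\tilde\omega)$ and $\tilde w=w(\cdot,\tilde\omega)$. The flows and the discount function along $Z$ are the same under $\omega$ and $\tilde\omega$. Hence (5) equals $E\int\tilde w\,\alpha(Z)\,dR^Z$.

It remains to check that $(Z,\tilde w)$ is nonanticipating. Fix the devices, let $x=X(t,\tilde\omega)$, and let $\omega'$ agree with $\omega$ up to $Z(t)$. By (1) for $X$, it suffices to show that $\tilde\omega'$ agrees with $\tilde\omega$ up to $x$ and that $x_C\wedge z$ is unchanged.

Outside $C$, the states $x$ and $Z(t)$ coincide, so we are done if $x_C=0$. Otherwise the tasks in $B$ are finished, by Lemma 2, and $\omega'_B=\omega_B$. There are two possibilities.

- The cut is finite, and either $C$ is of type I or $x_k\ge z_k$. Then the data used in the draw are the same at $\omega$ and $\omega'$, so $\tilde\omega'_C=\tilde\omega_C$.
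- The block is of type I with $z=\infty$, or of type II with $x_k<z_k$. Then $Z(t)=x$ and the same description applies at $\omega'$. Hence $\tilde\omega$, $\omega$, $\omega'$ and $\tilde\omega'$ all agree up to $x$.

Lemma 1(i) now bounds (5) by $W(\alpha)=U_\alpha(X)$. ■

The more patient agent defines a cut of his own. Let $\hat y(\omega)=Y_C(\infty,\omega)$ if $\tau'<\infty$ and $C$ is a component of the set of tasks unfinished at $Y(\infty)$. Let $\hat y(\omega)=\infty$ otherwise. This is a cut by (1). Lemma 3 does not apply to it, because it may depend on $\omega_O$.

**Lemma 4.** *Let $\omega^1=(\omega_B,\omega_C,\omega^1_O)$, where $\omega_O^1$ is an independent copy of $\omega_O$. Let $z$ be a cut that depends only on $\omega$ and on a device independent of $(\omega,\omega^1_O)$. Then*
$$E\phi\big(z\wedge\hat y(\omega^1)\big)\le E\phi(z).$$

*Proof.* Regard $\omega^1$ as the true signal of the more patient agent. For him, $\omega_O$ is part of a random device. If $\hat y(\omega^1)=\infty$, the two values of $\phi$ coincide and we let him do nothing after $Y$.

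Otherwise, let $y=Y(\infty,\omega^1)$. The tasks in $B$ are finished at $y$, so he knows $\omega_B$. Define
$$Z_j(t)=y_j\vee\big(X_j(t,\omega)\wedge z_j\big)\ \ (j\in C),\qquad Z_j(t)=y_j\ \ (j\notin C).$$
This path lies in $\mathcal X$, since all predecessors of $C$ outside $C$ are finished at $y$. It performs exactly the work of $X$ that lies between $z\wedge y_C$ and $z$. The flows in $C$ are the same under $\omega$ and $\omega^1$, so
$$\phi(z\wedge y_C)-\phi(z)=\int\alpha(X,\omega)\,dR^Z=\int w\,\beta(Z,\omega^1)\,dR^Z,$$
where
$$w=a(|X|)\cdot\frac{\gamma(X,\omega)}{\gamma(Z,\omega^1)}\cdot\frac{\gamma(Z,\omega^1)}{\beta(Z,\omega^1)} . \tag{6}$$
The first and last factors decrease in $t$. In the middle factor, the term for $j\notin C$ has a constant denominator. The term for $j\in C$ equals one when $y_j\le X_j\le z_j$, and its denominator is constant on either side of that range. Thus $w$ is decreasing.

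We now make $(Z,w)$ nonanticipating.

- If $C$ is of type I and $z=\infty$, then $Z_C\ge X_C$. The agent observes everything needed to compute $X$ and $w$.
- If $C$ is of type II, then $Z_C\ge X_C$ until $X_k$ first reaches $z_k$, and he recognizes that moment. Afterwards $Z$ is constant, and we freeze $w$ too.
- If $C$ is of type I and $z$ is finite, only minimal tasks move. Their flows, the vectors $y$ and $z$, and the event defining this case do not depend on $\omega_C$. We therefore replace $\omega_C$ by an independent copy when computing $X$ and $\alpha(X)$. This changes neither the expected payoff nor the monotonicity of (6), and the copy is part of the device.

The absolute integral has expectation at most $EV$, so Lemma 1(ii) gives the result. ■

### 2.2 Comparison of Optimal Strategies

*Proof of Theorem 1.* Fix a block $C$. Let $\omega^1_O,\dots,\omega_O^N$ be independent copies of $\omega_O^0=\omega_O$, and put
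$$y^m=\hat y(\omega_B,\omega_C,\omega_O^m),\qquad z^N=y^1\wedge\dots\wedge y^N .$$
Lemma 3 gives $E\phi(z^N)\ge0$. Applying Lemma 4 $N$ times gives $E\phi(y^0\wedge z^N)\le E\phi(y^0)$.

The vectors $y^0,\dots,y^N$ are exchangeable. In any one coordinate, $y^0$ is therefore strictly below all the others with probability at most $1/(N+1)$. So the event $A_N=\{y^0\wedge z^N\ne z^N\}$ has probability at most $n/(N+1)$, and
$$E\phi(y^0)\ \ge\ E\phi(z^N)-2E[V1_{A_N}]\ \ge\ -2E[V1_{A_N}].$$
Letting $N\to\infty$ yields $E\phi(\hat y)\ge0$.

Now let $y=Y(\infty)$ and $Z=y\vee X$ on $\{\tau'<\infty\}$. This is a continuation of $Y$, because $Z\ge X$. Each task unfinished at $y$ belongs to exactly one component. Summing $E\phi(\hat y)\ge0$ over the finitely many blocks thus gives
$$E\int\alpha(X)\,dR^Z\ge0. \tag{7}$$
As in (6), $w=\alpha(X)/\beta(Z)$ is a weight along $Z$. Let $\Pi(t)=\int_0^t\beta(Z)\,dR^Z$. By (4), inequality (7) reads
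$$\int_0^\infty E\,\Pi(\theta_c)\,dc\ge0 .$$
Optimality of $Y$ makes the integrand nonpositive, so it vanishes for almost every $c$. Since $w>0$, we have $\theta_c\to\infty$ as $c\to0$. By (2) and dominated convergence, $E\,\Pi(\infty)=0$. Hence the plan (3) earns $U_\beta(Y)$. The statements about its stopping time and final state follow from its definition. ■

When patience is strictly ranked, the comparison applies to every pair of optimal strategies.

**Corollary 1.** *In Theorem 1, suppose that $a$ is strictly decreasing or that $\beta/\gamma$ is strictly increasing in each coordinate, as with exponential rates $r>r'\ge0$. Then, almost surely on $\{\tau'<\infty\}$, we have $u_j(s)=0$ for almost every $s$ with $Y_j(\infty)<s<X_j(\infty)$.*

*In particular, if the flows are almost surely nonzero for almost every $s$, then almost surely $\tau\le\tau'$, and $X(\infty)\le Y(\infty)$ whenever $\tau'<\infty$.*

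*Proof.* Keep the notation of the last proof and let $M_c=\Pi(\theta_c)$. The path $Z$ is constant on every interval on which $w$ is constant. Hence $c\mapsto M_c$ is continuous and of finite variation, and $EM_c=0$ for all $c>0$.

Let $c<c'$ and let $H$ be an event determined by $(M_v)_{v\ge c'}$. Stopping $Z$ at $\theta_c$ on $H$, and at $\theta_{c'}$ otherwise, is a continuation. So $E[(M_c-M_{c'})1_H]\le0$. The same holds for the complement of $H$, and therefore both are equalities.

Thus $M$ is a martingale as $c$ decreases. A continuous martingale of finite variation is constant, and $M_c=0$ for $c\ge w(0)$. Since $\Pi(t)=M_{w(t)}$, we obtain $\Pi\equiv0$.

We must still rule out cancellation between tasks. Fix $j$ and $s\in(0,\ell_j)$, and let $\sigma$ be the first time at which $Z_j=s$. Since $\Pi\equiv0$, it is optimal to follow $Y$ and then $Z$ until $\sigma$. On the event $H_s=\{\tau'<\infty,\ \sigma<\infty,\ u_j(s)>0\}$, continue with task $j$ alone for $\eta<\ell_j-s$ units. Use the weight $\gamma/\beta$ divided by $\prod_{i\not\preceq j}\gamma_i(Z_i(\sigma))$. Lemma 1(ii) gives
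$$E\Big[1_{H_s}\int_s^{s+\eta}f(v)\,dv\Big]\le0,\qquad f(v)=\gamma_j(v)\,u_j(v)\prod_{i\prec j}\gamma_i(\ell_i).$$
By (2), $f$ is integrable in $(v,\omega)$. Lebesgue's differentiation theorem for $L^1$-valued functions gives $E[1_{H_s}f(s)]\le0$, hence $P(H_s)=0$, for almost every $s$. So every flow is nonpositive almost everywhere along $Z$. Since $\Pi\equiv0$, they all vanish. ■

## 3 Necessity of the Conditions

The examples in this section have finite lengths, bounded flows, and at most two signal realizations. Optimal strategies exist by the Arzelà–Ascoli theorem: paths are Lipschitz, and integration by parts shows that payoffs are continuous under uniform convergence.

### 3.1 The Condition on the Network

Suppose that a prize requires both a test and a cheaper preparatory task. An impatient agent does the cheaper task first, in order to postpone the larger cost. A patient agent tests first, and skips the preparation if the news is bad. This situation can be embedded wherever the gateway condition fails.

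**Theorem 2.** *Fix the order $\prec$, the set of informative tasks, and exponential rates $r>r'>0$. Suppose that some informative task is not a gateway. Then there are lengths, signals and flows for which all optimal strategies satisfy $\tau'\le\tau$ almost surely, and $\tau'<\tau$ with probability $1/2$.*

*Proof.* Let $k$ be that task. Choose $m\succ k$ with a predecessor incomparable with $k$, and let $j$ be maximal among such predecessors. Put
$$A=\{i:k\prec i\prec m\},\qquad D=\{i:i\prec m\}\setminus(A\cup\{j,k\}).$$
By maximality of $j$, the set $D$ contains all predecessors of its members. It also contains all predecessors of $j$ and $k$.

Give every task length one. Finishing $k$ reveals good or bad news with equal probability, and all other signals are constant. The flow is $1$ on $D$, $-c$ on $j$, and $H$ on $m$ after good news. Every other flow is $-1$. Choose $c$ with
$$\psi(r')<c<\psi(r),\qquad \psi(r)=\frac{1-e^{-r}}{1-e^{-r}/2}.$$
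This is possible because $\psi$ is strictly increasing, and it gives $0<c<1$.

Consider an optimal strategy for either rate. It does no work outside $\{i:i\preceq m\}$. Indeed, deleting that work and applying Lemma 1(i) shows that it must have nonnegative expected payoff.

For large $H$, the strategy finishes $k$, and after good news it finishes $m$. Task $m$ then comes last, at a fixed date. After bad news, the strategy finishes $D$ and stops.

Let $s$ be the work done on $j$ before $k$ is finished. Given $s$, consider this order: $D$, then $s$ units of $j$, then $k$, and after good news the rest of $j$, then $A$, then $m$. It maximizes the undiscounted cumulative payoff at every date and for both realizations, so it is best under discounting. At rate $r$, its expected payoff is a constant minus
$$\frac{e^{-r|D|}}{r}\Big[c(1-e^{-rs})+e^{-rs}(1-e^{-r})+\frac c2\big(e^{-r(s+1)}-e^{-2r}\big)\Big],$$
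where $|D|$ is the number of tasks in $D$.

The coefficient of $e^{-rs}$ in the bracket has the sign of $\psi(r)-c$. Hence $s=1$ at rate $r$ and $s=0$ at rate $r'$. After good news, the agents stop together. After bad news, $\tau=|D|+2$ and $\tau'=|D|+1$. ■

### 3.2 The Condition on Discounting

We now let $\alpha$ and $\beta$ be deterministic, continuously differentiable functions of elapsed time, with rates $r_\alpha=-\alpha'/\alpha$ and $r_\beta=-\beta'/\beta$.

**Theorem 3.** *Suppose that $0\le r_\beta(t)<r_\alpha(t)$ for all $t$ and that $\beta(t)\to0$. The following are equivalent.*

*(i) The rate $r_\alpha$ is increasing, and $r_\beta(t)\le r_\alpha(0)$ for all $t$.*

*(ii) The conclusion of Theorem 1 holds in every problem whose informative tasks are gateways.*

*(iii) In every deterministic problem with finite lengths and bounded flows, each optimal final state for $\alpha$ lies below some optimal final state for $\beta$.*

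*Proof.* Under (i), take $\gamma_j(s)=e^{-r_\alpha(0)s}$ and $a(t)=e^{r_\alpha(0)t}\alpha(t)$. Theorem 1 gives (ii), and (ii) implies (iii). We show that (iii) fails whenever (i) does.

A *probe* with scale $S>0$ and rate $\rho>0$ is a task of length $2\varepsilon$. Its flow is $-S/\varepsilon^2$ on the first half and $S(1+\rho\varepsilon)/\varepsilon^2$ on the second. Let $\delta\in\{\alpha,\beta\}$. If the probe is run without interruption and its midpoint is reached at time $t$, it earns
$$S\,\delta(t)\big(\rho-r_\delta(t)\big)+o(1)$$
as $\varepsilon\to0$, uniformly for bounded $t$. Since $\delta$ is decreasing, no other execution that reaches the midpoint at $t$ earns more. If the midpoint is never reached, the probe earns at most zero.

We use two probes $p$ and $b$, with rates $\rho$ and $\rho_b$, and write
$$g_\delta=\delta\cdot(\rho-r_\delta),\qquad q_\delta=\delta\cdot(\rho_b-r_\delta).$$
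A *delay* is a task with zero flow. Dates and payoffs below are stated up to $o(1)$ terms. The comparisons are strict, so they hold for small $\varepsilon$.

*Case 1: $r_\alpha$ is increasing, but $r_\beta$ takes a value $\lambda>r_\alpha(0)$.* Let $t_2>0$ be the first time at which $r_\beta=\lambda$. Choose $h\in(0,t_2)$ with $r_\alpha(h)<\lambda$, and put $t_1=t_2-h$. Choose
$$r_\alpha(h)<\rho<\lambda,\qquad r_\beta(t_1)<\rho_b<\min\{\lambda,r_\alpha(t_1)\}.$$
A delay of length $h$ precedes $p$, which has scale one. A separate delay of length $t_1$ precedes $b$. The scale $S$ of $b$ is chosen so that $Q=S\max_{[t_1,t_2]}q_\beta>\rho$.

Under $\alpha$, probe $b$ is unprofitable at every feasible date, while $g_\alpha(h)>0$. So every optimal strategy reaches the midpoint of $p$.

Under $\beta$, the agent can earn $Q$ without touching $p$. Suppose that he reaches the midpoint of $p$. If he has not yet reached that of $b$, he can do so only at time $t_2$, where $q_\beta<0$, and he earns at most $\rho<Q$. Otherwise he reaches the midpoint of $p$ at time $t_2$, and earns at most $Q+g_\beta(t_2)<Q$. So no optimal strategy for $\beta$ reaches that midpoint, and (iii) fails.

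*Case 2: $r_\alpha(t_1)>r_\alpha(t_2)$ for some $t_1<t_2$.* Choose $\rho$ strictly between these rates. Then $g_\alpha(t_1)<0<g_\alpha(t_2)$, and $g_\alpha\le\rho\alpha\to0$. Hence $g_\alpha$ has a smallest maximizer $t^*>t_1$ on $[t_1,\infty)$. Choose
$$r_\beta(t^*)<\rho_b<r_\alpha(t^*),\qquad 0<\kappa<r_\alpha(t^*)-\rho_b .$$
For $t_0\in(t_1,t^*)$ close enough to $t^*$,
$$q_\alpha(t_0)<-\kappa\alpha(t_0),\qquad 0<\max_{[t_0,t^*]}q_\beta<q_\beta(t_0)+\kappa\beta(t_0). \tag{8}$$
Since $g_\beta(t^*)>0$ and $g_\beta\le\rho\beta\to0$, the function $g_\beta$ has a positive maximum $G$ on $[t_0,\infty)$. It is attained before some date $t_0+L$.

A delay of length $t_0$ precedes all other tasks. After it come three branches:

- the probe $p$, with a scale $S$ such that $S\big(g_\alpha(t^*)-g_\alpha(t_0)^+\big)>\kappa\alpha(t_0)$;
- the probe $b$, with scale one, followed by a delay of length $L$;
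- a fee $e$, of length $\varepsilon$ and flow $-\kappa/\varepsilon$, followed by a delay of length $t^*-t_0$.

Under $\alpha$, paying the fee and running $p$ at $t^*$ earns $Sg_\alpha(t^*)-\kappa\alpha(t_0)$. A strategy that finishes neither $e$ nor $b$ ends by $t_0$ and earns at most $Sg_\alpha(t_0)^+$. One that finishes $b$ but not $e$ must run $b$ at $t_0$, and earns at most $Sg_\alpha(t^*)+q_\alpha(t_0)$. Both are worse, so every optimal strategy finishes $e$.

Under $\beta$, running $b$ at $t_0$ and $p$ at the best date earns $SG+q_\beta(t_0)$. Suppose that $e$ is finished before the midpoint of $b$ is reached, or without its being reached. Then $e$ is finished at $t_0$, and $b$ can only be run in $[t_0,t^*]$. The payoff is at most $SG+\max_{[t_0,t^*]}q_\beta-\kappa\beta(t_0)$, which is worse by (8).

If instead $e$ is finished after the midpoint of $b$, that midpoint is reached at $t_0$. The payoff is at most $SG+q_\beta(t_0)-\kappa\beta(t^*+L)$, which is again worse. So no optimal strategy for $\beta$ finishes $e$, and (iii) fails. ■

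## 4 Pauses and Parallel Work

In Case 2 above, the less patient agent takes on a costly task only to let time pass. This motive disappears if he may pause.

Let $\Lambda\subset\mathbb R_+^n$ be a nonempty Borel set of feasible work rates, closed under setting any coordinate to zero. It may describe several machines, or upper bounds on several resources. A *$\Lambda$-strategy* is an absolutely continuous plan without a device such that $\dot X(t)\in\Lambda$ almost everywhere, where $t$ is now calendar time. Its stopping time is $\tau=\inf\{t:X(t)=X(\infty)\}$, and its payoff is $E\int\alpha(t)\,dR^X(t)$.

Discount functions are now deterministic, positive and right-continuous in $t$, and equal to one at zero. We assume (2) with $\beta(t)$ in place of $\beta(X)$.

**Theorem 4.** *Suppose that every informative task is a gateway and that*
$$t\mapsto\beta(t+h)/\alpha(t)\ \text{ is increasing for every } h\ge0. \tag{9}$$
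*If $X$ and $Y$ are optimal $\Lambda$-strategies for $\alpha$ and $\beta$, then (3) is an optimal $\Lambda$-strategy for $\beta$. Its final state is $X(\infty)\vee Y(\infty)$ on $\{\tau'<\infty\}$. Condition (9) holds whenever $\beta/\alpha$ is increasing and either $\alpha$ or $\beta$ is log-convex.*

*Proof.* Each path constructed in Section 2 has, almost everywhere, the velocity of $X$ or $Y$ with some coordinates set to zero. It is therefore feasible without reparametrization. Lemma 1 holds with a continuation discounted by $\beta(\tau'+t)$, and Lemma 2 is unchanged.

In Lemma 3, the work retained in $X^z$ keeps its dates, so we take $w=1$. In Lemma 4 and in the proof of Theorem 1, we take $w(t)=\alpha(t)/\beta(\tau'+t)$, where $\tau'$ is the stopping time of the relevant copy of $Y$. This weight is known when the continuation starts, and it is decreasing by (9). Condition (9) also gives $\alpha\le\beta$. The proof used the discount functions nowhere else.

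The last claim follows from
$$\frac{\beta(t+h)}{\alpha(t)}=\frac{\beta(t+h)}{\beta(t)}\cdot\frac{\beta(t)}{\alpha(t)}=\frac{\beta(t+h)}{\alpha(t+h)}\cdot\frac{\alpha(t+h)}{\alpha(t)} .\qquad ■$$

Theorem 4 compares the work done. It makes no claim about calendar stopping times, which now also depend on how fast the agents work.

## 5 Applications

### 5.1 Internal Rates of Return for Tasks

Arrow and Levhari (1969) showed that a project that can be truncated has an essentially unique internal rate of return. Corollary 1 gives such a rate to each part of a project.

Take any deterministic network with finite lengths and bounded, almost everywhere nonzero flows. Let $x(r)$ be any optimal final state at the exponential rate $r\ge0$. Then $x(r)\le x(r')$ whenever $r>r'$. Each task therefore has a cutoff in $[0,\infty]$: every optimal schedule finishes it at lower rates, and none does at higher rates. This holds even though the optimal order of the tasks may change with $r$.

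### 5.2 Experimentation

If each task has at most one immediate predecessor, every task is a gateway. Our results thus cover independent research lines, and trees of projects in which early findings affect the payoffs of later stages.

Suppose, for example, that a laboratory can run at most $m$ projects at once, may pause, and commits to a policy under the hyperbolic discount function $(1+t)^{-\nu}$, with $\nu>0$. This function is log-convex, so Theorem 4 applies to a fall in $\nu$. If optimal policies exist, the more patient laboratory has one that, whenever it stops, has carried every project at least as far as the less patient laboratory does. Neither policy needs to be computed.

### 5.3 Mine Planning

In an open-pit mine, tasks are blocks of rock, precedence expresses slope constraints, and $\Lambda$ expresses upper bounds on extraction and processing. It is known that the pit of an optimal discounted schedule can be taken inside the pit that maximizes undiscounted value (Caccetta and Hill, 2003; see also Saleki, Kakaie and Ataei, 2019). That result compares a positive rate with a rate of zero.

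Theorem 4 compares any two rates, for divisible blocks, known deposits, constant capacities and no deadline. Take an optimal schedule at each rate, and suppose that the one for the lower rate ends in finite time. Then the union of the two pits is also an optimal pit at the lower rate. In particular, the pits are nested if the optimal pit at the lower rate is unique.
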